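\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\title{\Large Testing composite null hypotheses across many studies under Markov dependence: a sharp threshold for scalable FDR control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicability analysis of $m$ locally dependent features in $n$ studies leads to a hidden Markov model (HMM) with $2^n$ states. We determine when the false discovery rate (FDR) can be controlled in this model, without conservativeness, at a cost polynomial in $n$. Suppose that the chain stays in its current state with probability at least $a$ and is otherwise arbitrary. For $a>1/2$ and any fixed signal strength, we show that the false discoveries of any local testing rule can be counted from polynomially many features, without estimating the transition matrix or any density. The resulting procedure controls the FDR in finite samples and matches the best rule of a given class chosen with knowledge of the hidden states. Its overhead per feature is nearly linear in $n$. Over model families of polynomial metric entropy, it attains the power of the $2^n$-state oracle. The threshold $1/2$ is sharp. For $a\le1/2$, polynomially many features do not allow a valid procedure to match even a majority vote, and for $a<1/2$ neither do $\exp(n^{1/10})$ features. We also show that a recently proposed reduction to pairs of studies can inflate the FDR by a factor arbitrarily close to $n/2$.
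\end{abstract}

\noindent\textbf{Keywords:} Composite null hypotheses, false discovery rate, hidden Markov model, phase transition, population recovery, replicability analysis

\section{Introduction}

A feature is replicable if it is non-null in each of $n$ studies. The corresponding null hypothesis is composite and contains $2^n-1$ configurations. Its hardest members are the near misses, in which only a few studies are null. A test that guards against a near miss at every feature has little power. A powerful procedure must learn from the other features how often near misses occur, and this becomes harder as $n$ grows.

Most of the literature does not model dependence between features. Tests based on the maximum $p$-value \citep{bhy} and on adaptive filtering \citep{adafilter} are fast but can be conservative. Empirical Bayes methods estimate the frequency of every configuration \citep{hy}, or restrict the dependence between studies to reduce the computation \citep{amar}. For fixed $n$, \citet{liulin} estimate the error of the maximum $p$-value test directly and obtain asymptotic FDR control.

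In genome-wide association studies, neighboring features tend to share their status. \citet{suncai} modeled this by an HMM, \citet{acg} gave a nonparametric theory, and \citet{wangzhu} treated two studies. The work closest to ours is that of \citet{cohim}. They analyze a nonparametric four-state HMM for two studies and identify the $2^n$ states as the obstacle to going further. Their procedure CoHiM assumes that every pair of studies is itself Markov, fits all pairs, and merges the results through e-values. This raises a basic question: can the full $2^n$-state model be used at polynomial cost, with valid FDR control and without conservativeness?

Existing results suggest that it cannot. Guarantees for learning HMMs are polynomial in the number of states \citep{hkz,sharan}, hence exponential in $n$. For independent features, even estimating the proportion of replicable features is a form of noisy population recovery. Under bit-flip noise and at fixed accuracy, that problem requires $\exp\{\Theta(n^{1/3})\}$ samples \citep{psw,dos}.

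In this paper, we show that dependence removes this barrier, and we find exactly how much persistence is needed. We propose CaSE (\underline{Ca}libration by \underline{S}plicing and \underline{E}xtrapolation). After each feature, it cuts out a short stretch of the sequence and uses that stretch to label the feature. It then joins the two flanks and applies the testing rule to the spliced data. The label may be wrong, because the chain moves during the stretch. We remove this bias by varying the spacing within the stretch and extrapolating to spacing zero.

We make four contributions. First, if all holding probabilities exceed $1/2$, CaSE controls the FDR in finite samples and loses almost nothing relative to a choice of rule made with the hidden states revealed. The number of features required is polynomial in $n$ (Theorems~\ref{thm:est} and \ref{thm:fdr}). No stationarity, mixing, pairwise Markov property or independence between studies is assumed. Second, CaSE attains the power of the full oracle over large families of models (Theorem~\ref{thm:oracle}). Third, $1/2$ is the exact threshold for polynomial sample size (Theorem~\ref{thm:lower}). Finally, the pairwise reduction of \citet{cohim} does not control the FDR for $n\ge3$ (Proposition~\ref{prop:pair}).

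Several ingredients are borrowed. Neighboring observations serve as extra views of a hidden state in \citet{amr}, and losses of sliding-window rules are estimated without labels in \citet{dude}. Amplifying a bias in order to extrapolate it away is the idea of \citet{simex} and \citet{tbg}. Our lower bound starts from moment matching, as in population recovery, with the square nodes of \citet{spalek}. Dynamics are also known to help in learning fully observed Markov random fields \citep{gmm} and two-state Gaussian HMMs \citep{kn}. To our knowledge, the splicing estimator, its analysis independent of the number of states, and the recursive construction that locates the threshold are new.

\section{Methodology}
\subsection{Problem setup}

For $j=1,\dots,m$, let $y_j=(y_{ij})_{i=1}^n\in[0,1]^n$ be the $p$-values of feature $j$. Let $\theta_j=(\theta_{ij})_{i=1}^n\in\{0,1\}^n$ be its hidden configuration, where $\theta_{ij}=1$ indicates a signal in study $i$. We test
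\[
H_{0j}:\theta_j\in\Theta_0,\qquad \Theta_0=\{0,1\}^n\setminus\{(1,\dots,1)\}.
\]
Theorems~\ref{thm:est}--\ref{thm:oracle} hold for any other set $\Theta_0$, such as a partial conjunction null.

The sequence $(\theta_j)$ is a Markov chain with transition matrix $A$ and arbitrary initial law. Given the chain, the vectors $y_j$ are independent with laws $P_{\theta_j}$. Both $A$ and $(P_\theta)$ are unknown. We impose two conditions, with known constants $a<1$, $u\in(0,1)$ and $\gamma>0$.

\medskip
(C1) $A(\theta,\theta)\ge a$ for every $\theta\in\{0,1\}^n$.

(C2) Under $P_\theta$, the probability that the $i$th $p$-value is at most $u$ is no more than $u$ if $\theta_i=0$, and no less than $u+\gamma$ if $\theta_i=1$.
\medskip

Denote this class of models by $\cM(a,\gamma)$. Condition (C1) describes blocks of features shared by the studies. For instance, the matrix fitted by \citet{cohim} to two diabetes studies has all diagonal entries above $0.92$. Condition (C2) asks only that each study be valid and have some power at one level. It permits overlapping samples, and the signal need not grow with $n$.

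Write $y_{k:l}=(y_k,\dots,y_l)$. A \emph{rule} $\varphi=(\varphi_j)$ with window $w\ge0$ rejects $H_{0j}$, for $w<j\le m-w$, when $\varphi_j(y_{j-w:j+w})=1$. Let $R(\varphi)$, $V(\varphi)$ and $S(\varphi)=R(\varphi)-V(\varphi)$ be its numbers of total, false and true discoveries. The false discovery proportion is ${\rm FDP}=V/(R\vee1)$, and ${\rm FDR}=\E({\rm FDP})$.

\subsection{The pairwise reduction}

Algorithm 2 of \citet{cohim} forms, for each pair $k<\ell$, a step-up list $D^{k\ell}(t)$ at level $t$ from the pairwise posterior null probabilities. We break ties by index. The algorithm takes the minimum of the associated e-values and applies the e-BH procedure \citep{ebh} at level $q$. Its output is either empty or $D(t)=\bigcap_{k<\ell}D^{k\ell}(t)$, for a selected $t\in[q_-,q]$.

The e-BH step bounds the estimated number of false discoveries in each of the $\binom n2$ lists by $q|D(t)|$. However, a null feature may be null in only $n-1$ pairs. Double counting therefore leads to the level $nq/2$, and this loss does occur.

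\begin{proposition}\label{prop:pair}
Let $n\ge3$, $nq<2$ and $\eta>0$. There exist $q_-\in(0,q)$ and a stationary HMM for which this algorithm, run with the true pairwise parameters, satisfies
\[
\liminf_{m\to\infty}{\rm FDR}\ge nq/2-\eta .
\]
The transition matrix is positive and nonsingular and has the pairwise Markov property. The studies are conditionally independent, the null $p$-values are uniform, and the non-null density is positive, continuous, decreasing and unbounded at $0$.
\end{proposition}

Thus the aggregation step behind Theorem 3.4 of that paper fails even without estimation error. For $n=5$, $q=0.05$ and the recommended $q_-=q/\{n(n-1)\}$, the proof gives an FDR above $0.10$. The example does not affect the two-study results of that paper.

\subsection{Estimation and testing procedure}

Let $a>1/2$ and put $\rho=2a-1$. Fix an accuracy $\eps\in(0,1)$ and a tuning constant $v\in[1,1/(1-\rho)]$, for example $v=1$. Define
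\begin{equation}\label{eq:tuning}
\begin{gathered}
L=\Big\lceil\frac2{\gamma^2}\log\frac{8n}\eps\Big\rceil,\qquad
K=\Big\lceil\frac{32vL\log(1/\rho)+\log\{24/(\rho\eps)\}}{\log(1+\rho v/3)}\Big\rceil,\\
H=4L+\lceil8\log(8^{K+1}/\eps)\rceil .
\end{gathered}
\end{equation}
For fixed $a,\gamma,v$, all three are $O\{\log(8n/\eps)\}$. For $k=0,\dots,K$, define the spacings and weights
\[
s_k=1+\frac kK,\qquad c_k=(-1)^k\frac K{K+k}\binom{2K}K\binom Kk .
\]

For each $w<j\le m-w-H$ and each $k$, draw positions $j=t_0<t_1<\dots<t_L$ whose increments are geometric on $\{1,2,\dots\}$ with mean $s_k$. All increments are independent of each other and of the HMM. Discard the draw if $t_L>j+H$. Otherwise define the label $\widehat\theta_{jk}\in\{0,1\}^n$ and the spliced window $\widetilde y_{jk}$ by
\begin{equation}\label{eq:splice}
(\widehat\theta_{jk})_i=I\Big\{\frac1L\sum_{l=1}^LI(y_{i,t_l}\le u)>u+\frac\gamma2\Big\},
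\qquad
\widetilde y_{jk}=(y_{j-w:j},\ y_{t_L+1:t_L+w}).
\end{equation}
Let $F=(F_j)$ be a sequence of $[0,1]$-valued functions of a window and a configuration. We estimate the unobserved total $\Sigma(F)$ by $\widehat\Sigma(F)$, where
\begin{equation}\label{eq:estimator}
\Sigma(F)=\sum_{j=w+1}^{m-w}F_j(y_{j-w:j+w},\theta_j),\qquad
\widehat\Sigma(F)=\sum_{j=w+1}^{m-w-H}\sum_{k=0}^Kc_kF_j(\widetilde y_{jk},\widehat\theta_{jk}),
\end{equation}
and discarded draws contribute $0$. The choice $F_j(y,\theta)=\varphi_j(y)I(\theta\in\Theta_0)$ gives an estimator $\widehat V(\varphi)$ of $V(\varphi)$.

\begin{algorithm}[htbp]
\caption{CaSE for the $n$-study case}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $p$-values, FDR level $q$, accuracy $\eps<q$, and a finite class $\Phi$ of rules with window $w$.
\State Form the labels and spliced windows \eqref{eq:splice}.
\State Compute $R(\varphi)$ and $\widehat V(\varphi)$ for $\varphi\in\Phi$.
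\State Call $\varphi$ certified if $\widehat V(\varphi)+\eps m\le(q-\eps)R(\varphi)$.
\State \textbf{Output:} The discoveries of a certified rule $\widehat\varphi$ that maximizes $R-\widehat V$. If no rule is certified, let $\widehat\varphi$ reject nothing.
\end{algorithmic}
\end{algorithm}

The labels take $O(mnKL)$ operations, that is, $O(n\log^2n)$ per feature at fixed accuracy. If $\Phi$ consists of a grid of thresholds for one score, the remaining work is at most $(K+2)m$ evaluations of the score and a sort.

\section{Theory}
\subsection{Uniform consistency of the estimator}

\begin{theorem}\label{thm:est}
Let $a>1/2$, and let $\cF$ be a finite class of sequences $F$ as above. Suppose that
\begin{equation}\label{eq:m}
m\ge4\cdot64^K\eps^{-2}(H+w)\log\{2(H+w)|\cF|/\eps\}.
\end{equation}
Then, under every model in $\cM(a,\gamma)$, with probability at least $1-\eps$,
\[
\max_{F\in\cF}|\widehat\Sigma(F)-\Sigma(F)|\le\eps m .
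\]
For $v=1$, there is a constant $C=C(a,\gamma)$ such that \eqref{eq:m} holds whenever
\begin{equation}\label{eq:poly}
m\ge C\,(n/\eps)^{\kappa}\eps^{-17/\rho}(w+1)\log\{(w+2)|\cF|\},
\qquad\kappa=\frac{1100\log(1/\rho)}{\rho\gamma^2}.
\end{equation}
\end{theorem}

The window may be polynomially long and the class exponentially large in $n$. The cost of extrapolation vanishes as the dependence grows. Indeed, with $v=(1-\rho)^{-1/2}$, \eqref{eq:tuning} gives $64^K=O\{(n/\eps)^{\kappa'}\}$, where $\kappa'\to0$ as $a\to1$.

Condition (C1) enters only through Lemma~\ref{lem:resolvent}. That lemma also covers the chains
\begin{equation}\label{eq:refresh}
A=\rho I+(1-\rho)\mathbf 1\pi^{\top},\qquad0<\rho<1,
\end{equation}
with $\pi$ an arbitrary distribution on $\{0,1\}^n$. Theorems~\ref{thm:est}--\ref{thm:oracle} therefore hold for these chains as well, however small $\rho$ is. Take $w=0$ and let $\cF$ contain the indicators of the $2^n$ configurations. Then all configuration frequencies are recovered from polynomially many observations for every fixed $\rho>0$. Under bit-flip noise, which satisfies (C2), the case $\rho=0$ requires $\exp\{\Theta(n^{1/3})\}$ observations \citep[Theorem 3]{psw}.

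\subsection{Finite-sample FDR control}

\begin{theorem}\label{thm:fdr}
Let $a>1/2$ and suppose that \eqref{eq:m} holds with $|\cF|=|\Phi|$. Under every model in $\cM(a,\gamma)$, Algorithm~\ref{alg} has ${\rm FDR}\le q$. Moreover, with probability at least $1-\eps$, we have ${\rm FDP}(\widehat\varphi)\le q-\eps$ and
\begin{equation}\label{eq:power0}
S(\widehat\varphi)\ge S(\varphi)-2\eps m\quad\text{for every }\varphi\in\Phi\text{ with }V(\varphi)\le qR(\varphi)-3\eps m .
\end{equation}
If $0<\eta<q$ and $\eps\le\eta^2/3$, then on the same event
\begin{equation}\label{eq:power}
S(\widehat\varphi)\ge S(\varphi)-\eta m\quad\text{for every }\varphi\in\Phi\text{ with }{\rm FDP}(\varphi)\le q-\eta .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:est}, $\max_\varphi|\widehat V(\varphi)-V(\varphi)|\le\eps m$ with probability at least $1-\eps$. On this event every certified rule has $V\le(q-\eps)R$, so ${\rm FDR}\le(q-\eps)+\eps$. Every rule in \eqref{eq:power0} is then certified, and $R-\widehat V$ is within $\eps m$ of $S$. This gives \eqref{eq:power0}. The bound \eqref{eq:power} is trivial if $R(\varphi)\le\eta m$. Otherwise $V(\varphi)\le qR(\varphi)-\eta^2m$, and \eqref{eq:power0} applies.
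\end{proof}

The comparison \eqref{eq:power} is with the realized FDP of each rule, and the level is not divided by any function of $n$. Since the event in the proof is uniform over $\Phi$, the algorithm may also be run on a subclass chosen from the data. For example, one can fit the pairwise models of CoHiM, round their parameters to a grid, and calibrate the resulting window scores. The size of the grid enters \eqref{eq:m} only through its logarithm.

\subsection{Oracle power}

The oracle knows the model and computes the replicability local index of significance $T_j=\PP(\theta_j\in\Theta_0\mid y_{1:m})$ from all the data. At level $q$, it rejects the hypotheses with the $r$ smallest values $T_j$, where $r$ is the largest integer for which their mean is at most $q$ \citep{suncai,cohim}. Let $S_{\rm OR}(q)$ be its number of true discoveries. For the comparison we add one condition.

\medskip
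(C3) The chain is stationary, and $A(\theta,\theta')\ge\alpha\nu(\theta')$ for all $\theta,\theta'$, where $\alpha>0$ and $\nu$ is some probability distribution.
\medskip

This says that the state is redrawn with probability $\alpha$ at each step. Unlike a lower bound on all entries of $A$, the constant $\alpha$ need not decay with $n$.

\begin{theorem}\label{thm:oracle}
Let $a>1/2$, $0<\eta<q$, $\eps=(\eta^2/40)^2$ and $w=\lceil\alpha^{-1}\log(n/\eps^2)\rceil$. Let $\mathcal P\subset\cM(a,\gamma)$ be a family of models satisfying (C3). Suppose that their laws of $(y_{j-w:j+w},\theta_j)$ are covered by $\mathcal N$ total variation balls of radius $\eps$. Then there is a class $\Phi$, with $|\Phi|\le2\mathcal N(m+1)/\eps$, with the following property. If \eqref{eq:m} holds with $|\cF|=|\Phi|$, Algorithm~\ref{alg} controls the FDR at level $q$ on all of $\cM(a,\gamma)$, and under every model in $\mathcal P$,
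\[
\E S(\widehat\varphi)\ge\E S_{\rm OR}(q-\eta)-\eta m .
\]
\end{theorem}

For example, let the studies be conditionally independent, with uniform nulls and unknown study-specific non-increasing densities bounded by a constant. Such densities have $L_1$ metric entropy $O(1/\delta)$ at radius $\delta$ \citep[Theorem 2.7.5]{vdvw}. Let $A$ be invariant under permutations of the studies, so that it has at most $(n+1)^3$ parameters. Alternatively, let the chain live on polynomially many unknown configurations. Approximate the stationary law, the rows of $A$ and the densities to accuracy of order $\eps/(nw)$. This shows that $\log\mathcal N$ is polynomial in $n$, $1/\eta$ and $1/\alpha$. In both cases, polynomially many features give oracle power.

\subsection{Sharpness of the threshold}

Let $u=1/2$. The \emph{majority rule} rejects $H_{0j}$ if more than $(1+\gamma)n/2$ of the entries of $y_j$ are at most $1/2$. The next theorem shows that, with too few features, no valid procedure can follow even this rule when it is nearly perfect.

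\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1/4]$, $q\in(0,1)$ and $p\in(0,1]$. Let $n\to\infty$ and $m\to\infty$, and assume one of the following:
\begin{enumerate}
\item[(i)] $a<1/2$ and $m\le\exp(n^{1/10})$;
\item[(ii)] $a=1/2$ and $m\le n^{C}$ for some constant $C$;
\item[(iii)] $a>1/2$ and $m\le n^{\log(1/\rho)/(50\gamma^2)}$.
\end{enumerate}
Consider any sequence of possibly randomized procedures with ${\rm FDR}\le q$ on $\cM(a,\gamma)$. There is a sequence of models in $\cM(a,\gamma)$ under which the majority rule has ${\rm FDP}\to0$ and $S/m\to p$ in probability, while the procedure makes no discovery with probability at least $1-q-o(1)$.
\end{theorem}

The proof uses conditionally independent studies, uniform nulls and one known non-increasing non-null density. The obstruction comes entirely from the unknown chain.

Theorems~\ref{thm:fdr} and \ref{thm:lower} together give the phase transition. Fix $\eta<\min(q,1-q)$, and let $\Phi$ contain only the majority rule. Let $m^*(n)$ be the smallest sample size from which on some procedure, under every model in $\cM(a,\gamma)$, has ${\rm FDR}\le q$ and satisfies \eqref{eq:power} with probability at least $1-\eta$. Then
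\[
m^*(n)\text{ is polynomially bounded if and only if }a>1/2 .
\]
In that case,
\[
\frac{\log(1/\rho)}{50\gamma^2}\le\liminf_{n\to\infty}\frac{\log m^*(n)}{\log n}
\le\limsup_{n\to\infty}\frac{\log m^*(n)}{\log n}\le\frac{1100\log(1/\rho)}{\rho\gamma^2}.
\]
For $a\ge2/3$, the exponent is thus $(1-a)/\gamma^2$ up to absolute constants.

\section{Concluding remarks}

Local dependence enlarges the model for $n$ studies from $2^n$ to about $4^n$ parameters. Nevertheless, once the holding probabilities exceed $1/2$, it reduces the cost of counting false discoveries to a polynomial. The value $1/2$ has a spectral explanation. Under (C1), the eigenvalues of $A$ lie in the disc with center $a$ and radius $1-a$, which excludes $0$ exactly when $a>1/2$.

Our results have limitations. The numerical constants are not optimized, and we report no simulations. Condition (C1) concerns the joint state, so it fails when many studies switch independently at fixed rates. The search over $\Phi$ in Theorem~\ref{thm:oracle} need not run in polynomial time. As in any HMM, the noise is independent across features given the states. It remains open to find the best exponent in Theorem~\ref{thm:lower}(i) and to close the gap of order $1/\rho$ near the threshold.

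\appendix
\section{Proof of main results}

For a matrix, $\|\cdot\|$ is the maximal absolute row sum. For a signed measure, it is the total absolute mass. The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Proposition~\ref{prop:pair}}

Let $\pi^{k\ell}$ be the null proportion of the pair $(k,\ell)$. Suppose that $D(t)\ne\emptyset$ and
\begin{equation}\label{eq:feasible}
q\,\pi^{k\ell}|D(t)|\ge t\,|D^{k\ell}(t)|\quad\text{for all }k<\ell .
\end{equation}
The merged e-values vanish off $D(t)$. On $D(t)$ they are at least $\min_{k<\ell}\pi^{k\ell}m/\{t|D^{k\ell}(t)|\}\ge m/\{q|D(t)|\}$, so e-BH rejects all of $D(t)$. The algorithm selects the largest $t\in[q_-,q]$ satisfying \eqref{eq:feasible}. Since $D(t)$ increases with $t$, the output contains $D(t)$ for every such $t$.

\textbf{Step 1. Independent features.} Choose $c>0$ with $q(n+c)>2$ and $n/(n+c)>nq/2-\eta$. Let $\beta$ be small, put $h=\beta^2$, and let the non-null density $f$ be uniform on $[0,h]$. Give mass $\beta$ to each configuration with exactly one null study, mass $c\beta h$ to $(1,\dots,1)$, and the remaining mass to $(0,\dots,0)$. Call this distribution $\pi$.

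For a pair of studies, let $b_2$ be the probability that both $p$-values are at most $h$. The pairwise posterior null probability is a constant $t_0$ on this event and is $1$ off it. Let $b_n$ be the probability that all $n$ $p$-values are at most $h$. As $\beta\to0$,
\[
b_2\sim(n-2)\beta,\qquad t_0b_2\sim2\beta h,\qquad b_n\sim(n+c)\beta h,\qquad\pi^{k\ell}\to1 .
\]
Fix $\beta$ so small that $t_0<q$, $q\pi^{k\ell}b_n>t_0b_2$ and $1-c\beta h/b_n>nq/2-\eta$.

Take $t$ slightly above $t_0$, and let $q_-\le t$. By the law of large numbers, with probability tending to one, each list contains every feature whose two $p$-values are at most $h$ and has size $m\{b_2(1-t_0)/(1-t)+o(1)\}$. Hence \eqref{eq:feasible} holds with a margin of order $m$. The output has at least $m\{b_n-o(1)\}$ members, and at most $m\{c\beta h+o(1)\}$ features are replicable. This gives the bound.

\textbf{Step 2. Perturbation.} Let $\pi_\delta$ be positive with $\pi_\delta\to\pi$ as $\delta\to0$, and put $A=\delta I+(1-\delta)\mathbf1\pi_\delta^\top$. This matrix is positive, nonsingular and pairwise Markov. Let $f_\delta$ have the properties in the statement and converge to $f$ in $L_1$.

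All four states of each pair have positive mass under $\pi$. Hence the conditional law of a pair state, given all other states of that pair, converges uniformly to its law under $\pi$. The pairwise posteriors therefore differ from the two-valued scores of Step 1 by an amount whose mean tends to $0$ with $\delta$, uniformly in $j$ and $m$. By Markov's inequality and the ergodic theorem, the list sizes and inclusions of Step 1 hold up to an arbitrarily small fraction of the features, with probability arbitrarily close to $1$. The inequalities in Step 1 are strict, so the bound persists for small $\delta$.

For the numerical example, take $\beta=0.02$, $h=0.004$ and replicable mass $0.0035$. Then $0.0025<t_0<0.003$ and $t_0b_2<1.75\times10^{-4}<1.82\times10^{-4}<q\pi^{k\ell}b_n$. Moreover $b_n\ge0.0039$, and $1-35/39>0.10$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

Extend the HMM beyond index $m$. Let $\mathcal G_j$ be generated by $\theta_{1:j}$, $y_{1:j}$ and the increments drawn for features before $j$. Fix $F\in\cF$.

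\textbf{Step 1. The conditional mean is analytic in the spacing.} If the increments have mean $s\ge1$, then $\theta_{t_0},\dots,\theta_{t_L}$ is a Markov chain with transition matrix
\[
Q_s=\sum_{r\ge1}\frac1s\Big(1-\frac1s\Big)^{r-1}A^r=A\{A+s(I-A)\}^{-1}.
\]
We use the last expression to define $Q_s$ for complex $s$.

\begin{lemma}\label{lem:resolvent}
Assume either (C1) with $\rho=2a-1>0$, or \eqref{eq:refresh}. Then $Q_s$ is analytic near the disc $\mathbb D=\{s:|s-3/2|\le(3+\rho v)/2\}$, $Q_0=I$, and $\|Q_s\|\le\rho^{-32v}$ on $\mathbb D$.
\end{lemma}

For now, do not discard any draw. Condition on $\mathcal G_j$, on the positions, and on $\theta_{t_l}=x_l$ for $l=1,\dots,L$. The labeling vectors are then independent with laws $P_{x_l}$. Independently of them, the right flank consists of the next $w$ observations of the HMM started at $x_L$. Thus the conditional mean of $F_j(\widetilde y,\widehat\theta)$ is a $\mathcal G_j$-measurable quantity $\Gamma(x_1,\dots,x_L)\in[0,1]$ that does not depend on the positions. Given $\mathcal G_j$ alone, the mean is
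\[
g(s)=\sum_{x_1,\dots,x_L}Q_s(\theta_j,x_1)Q_s(x_1,x_2)\cdots Q_s(x_{L-1},x_L)\,\Gamma(x_1,\dots,x_L).
\]
By Lemma~\ref{lem:resolvent}, $g$ is analytic near $\mathbb D$ and $|g(s)|\le\|Q_s\|^L\le\rho^{-32vL}$ on $\mathbb D$. This bound does not involve the number of states.

\textbf{Step 2. Bias.} We have $g(0)=\Gamma(\theta_j,\dots,\theta_j)$. Here the right flank has the conditional law of $y_{j+1:j+w}$, and the label is computed from $L$ fresh draws from $P_{\theta_j}$. By (C2) and Hoeffding's inequality, this label differs from $\theta_j$ with probability at most $ne^{-L\gamma^2/2}\le\eps/8$. Hence
\[
\big|g(0)-\E\{F_j(y_{j-w:j+w},\theta_j)\mid\mathcal G_j\}\big|\le\eps/8 .
\]

\begin{lemma}\label{lem:extrap}
We have $\sum_k|c_k|\le8^K/2$. If $g$ is analytic near $\mathbb D$, then
\[
\Big|g(0)-\sum_{k=0}^Kc_kg(s_k)\Big|\le\frac3\rho\Big(1+\frac{\rho v}3\Big)^{-K}\max_{\mathbb D}|g| .
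\]
\end{lemma}

By the choice of $K$, the extrapolation error is at most $\eps/8$. Since $s_k\le2$ and $H\ge4L$, a draw is discarded with probability at most $\PP\{{\rm Bin}(H,1/2)<H/4\}\le e^{-H/8}$. Discarding thus changes the weighted mean by at most $8^Ke^{-H/8}\le\eps/8$. Define
\[
X_j=\sum_kc_kF_j(\widetilde y_{jk},\widehat\theta_{jk})-F_j(y_{j-w:j+w},\theta_j),
\]
with discarded draws contributing $0$. We have shown that $|\E(X_j\mid\mathcal G_j)|\le3\eps/8$.

\textbf{Step 3. Concentration.} Put $\ell=H+w$. The variable $X_j$ is $\mathcal G_{j+\ell}$-measurable and lies in a fixed interval of length $8^K$. Within each residue class modulo $\ell$, the variables $X_j-\E(X_j\mid\mathcal G_j)$ are martingale differences, and there are at most $2m/\ell$ of them. By the Azuma--Hoeffding inequality, their sum exceeds $\eps m/(2\ell)$ in absolute value with probability at most
\[
2\exp\{-\eps^2m/(4\cdot64^K\ell)\}\le\eps/(\ell|\cF|).
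\]
Take a union bound over the residue classes and over $\cF$. The last $H$ terms of $\Sigma(F)$ contribute at most $H\le\eps m/8$, by \eqref{eq:m}. The total error is at most $(1/2+3/8+1/8)\eps m$.

Finally, let $v=1$. Since $\log(1+\rho/3)\ge\rho/4$ and $4\log64<16.7$,
\[
64^K\le C'(a,\gamma)\,(n/\eps)^{1070\log(1/\rho)/(\rho\gamma^2)}\,\eps^{-16.7/\rho}.
\]
To absorb the factor $\eps^{-2}$ in \eqref{eq:m}, we use the sharper bound $\log(1+\rho/3)\ge\rho\log(4/3)$, which follows from concavity. As $\log64/\log(4/3)<14.5$, the exponent $16.7/\rho$ may be replaced by $14.5/\rho$, and $14.5/\rho+2\le17/\rho$. The remaining logarithmic factors are absorbed by the slack in $\kappa$. Hence \eqref{eq:poly} implies \eqref{eq:m}. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

FDR control follows from Theorem~\ref{thm:fdr}. Fix a model in $\mathcal P$. Sums over $j$ without a stated range are over $w<j\le m-w$.

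\textbf{Step 1. Approximation of the oracle score.}

\begin{lemma}\label{lem:forget}
Under (C3), $\E|T_j-\PP(\theta_j\in\Theta_0\mid y_{j-w:j+w})|\le\{n(1-\alpha)^w\}^{1/2}$.
\end{lemma}

This bound is at most $\eps$. Take a center of the cover within distance $\eps$ of the true law. With respect to a common dominating measure, let $p_0,p_1$ be the true sub-densities of the window on $\{\theta_j\in\Theta_0\}$ and on its complement. Let $p_0',p_1'$ be those of the center, and let $T'$ be its posterior null probability. Since $p_0'(1-T')=p_1'T'$,
\[
\int\Big|\frac{p_0}{p_0+p_1}-T'\Big|(p_0+p_1)=\int|(p_0-p_0')(1-T')-(p_1-p_1')T'|\le2\eps .
\]
Round $T'(y_{j-w:j+w})$ down to a multiple of $\eps$, and call the result $\check T_j$. Then $\E|T_j-\check T_j|\le4\eps$.

Let $\Phi$ contain the rules $I(\check T_j<t)+I(\check T_j=t,\ j\le j_0)$, for every center, every multiple $t\in[0,1]$ of $\eps$, and every $0\le j_0\le m$.

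\textbf{Step 2. A good rule in the class.} Let $\mathcal O$ be the oracle's rejection set at level $q-\eta$. Let $r$ be the number of its members in $(w,m-w]$. By \eqref{eq:m}, $r\ge|\mathcal O|-\eps m$. Some $\widetilde\varphi\in\Phi$, chosen from the data, rejects exactly $r$ features with the smallest values of $\check T_j$. Therefore
\[
V(\widetilde\varphi)\le\sum_{j\in\mathcal O}T_j+U,\qquad
U=\sum_j|T_j-\check T_j|+\Big|V(\widetilde\varphi)-\sum_j\widetilde\varphi_jT_j\Big| .
\]
Let $\mathcal Y$ be generated by the data and the increments. Then $\sum_j\widetilde\varphi_jT_j=\E\{V(\widetilde\varphi)\mid\mathcal Y\}$. Let $Z$ be $\widehat V(\widetilde\varphi)$ truncated to $[0,m]$. It is $\mathcal Y$-measurable, and Theorem~\ref{thm:est} gives $\E|V(\widetilde\varphi)-Z|\le2\eps m$. By Jensen's inequality, the second term of $U$ has mean at most $4\eps m$. Thus $\E U\le8\eps m$.

\textbf{Step 3. Comparison.} With probability at least $1-9\sqrt\eps$, both \eqref{eq:power0} and $U\le\sqrt\eps\,m$ hold. Suppose in addition that $|\mathcal O|\ge\eta m/2$. Then
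\[
V(\widetilde\varphi)\le(q-\eta)|\mathcal O|+\sqrt\eps\,m\le qr+(\eps+\sqrt\eps-\eta^2/2)m\le qr-3\eps m .
\]
Hence $S(\widehat\varphi)\ge S(\widetilde\varphi)-2\eps m\ge\sum_{j\in\mathcal O}(1-T_j)-4\sqrt\eps\,m$. If instead $|\mathcal O|<\eta m/2$, the last sum is below $\eta m/2$. That sum has mean $\E S_{\rm OR}(q-\eta)$, and $13\sqrt\eps\le\eta/2$. The result follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct two chains whose data are indistinguishable. One has no replicable feature, and the other has almost no near misses. Moment matching hides near misses during short runs only, while (C1) forces long runs to occur. Steps 2 and 3 cancel the long runs, and Step 4 makes the construction Markov.

Since $\cM(a,\gamma)$ shrinks as $a$ grows, we may assume that $a>0$. Throughout, $n$ is large. The studies are conditionally independent, null $p$-values are uniform, and the non-null density is $1+2\gamma$ on $[0,1/2]$ and $1-2\gamma$ on $(1/2,1]$. We identify a configuration with its set $x$ of null studies. Thus $\emptyset$ is the replicable configuration, and $\Omega=\{1,\dots,n\}$ is the global null. Write $P_x^t$ for the law of $t$ independent draws from $P_x$.

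Put $J=\lfloor n^{1/10}\rfloor$ and fix $J$ disjoint groups of $N=J^9$ studies each. In all three cases, $m\le e^{J+1}$. Since $-\log(1-4\gamma^2)\le4.61\gamma^2$,
\[
t_*=\Big\lfloor\frac{\log(J/4)}{-\log(1-4\gamma^2)}\Big\rfloor\ge\frac{\log n}{47\gamma^2}.
\]

\textbf{Step 1. Tags that are invisible in short runs.}

\begin{lemma}\label{lem:tag}
For each $l\le J$, there is a signed measure $\sigma_l$ on subsets $\tau$ of group $l$ with the following properties. It is a linear combination, with coefficients independent of $l$, of uniform distributions on subsets of fixed sizes in $[J,2J^4]$. Its norm is $\|\sigma\|=1+O(1/J)$. If $x$ is disjoint from group $l$ and $t\le t_*$, then
\[
\Big\|P_x^t-\sum_\tau\sigma_l(\tau)P_{x\cup\tau}^t\Big\|\le2(J!)^{-1/2}.
\]
\end{lemma}

We call these sets $\tau$ tags.

\textbf{Step 2. Cancellation of long runs.} Let $G(z)=(1-a)z/(1-az)$ be the generating function of a geometric holding time. The next lemma is where the threshold appears.

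\begin{lemma}\label{lem:hold}
In each of the cases (i)--(iii), there are a constant $r_0>1$ and real power series $e(z)=\sum_{r\ge1}e_rz^r$, depending on $n$, with $\delta_n=\sum_rr|e_r|r_0^{r-1}\to0$. The coefficients of $G(z)-e(G(z))=\sum_{t\ge1}d_tz^t$ satisfy
\[
\sum_t|d_t|\le n^{o(1)},\qquad\sum_{t>t_*}|d_t|=o(1/m).
\]
\end{lemma}

A \emph{word} is a finite nonempty sequence of configurations, called its letters. We write $[x]$ for the unit mass at the one-letter word $x$. Finite signed measures on words form a Banach algebra under concatenation. A word generates data as follows. Each letter $x$ is held for an independent time with generating function $G$, and emits independent draws from $P_x$ during that time. Let $\Psi$ map a word to the law of its finite data string, and extend $\Psi$ linearly. It is multiplicative and does not increase norms, and $\Psi[x]=G(P_x)$.

Put $h(z)=z-e(z)$. By absolute convergence, $\Psi h([x])=\sum_td_tP_x^t$. For $x$ disjoint from group $l$, Lemmas~\ref{lem:tag} and \ref{lem:hold} give
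\begin{equation}\label{eq:onestep}
\Big\|\Psi\Big\{h([x])-\sum_\tau\sigma_l(\tau)h([x\cup\tau])\Big\}\Big\|
\le\Delta:=\frac{2\sum_t|d_t|}{(J!)^{1/2}}+3\sum_{t>t_*}|d_t|=o(1/m).
\end{equation}

\textbf{Step 3. Recursion.} By \eqref{eq:onestep}, $[x]$ can be replaced by tagged letters plus a small correction. The correction repeats a letter a prescribed number of times, which a Markov chain on $\{0,1\}^n$ cannot do. We therefore replace each repeated letter in turn, using the next group of studies. Set $W_{J+1}(x)=0$. For $l\le J$ and $x$ contained in the first $l-1$ groups, define
\begin{equation}\label{eq:rec}
W_l(x)=\sum_\tau\sigma_l(\tau)[x\cup\tau]+e\big(W_{l+1}(x)\big)-\sum_\tau\sigma_l(\tau)\,e\big(W_{l+1}(x\cup\tau)\big).
\end{equation}

Let $\overline W_l(x)$ solve the same recursion with $|\sigma_l|$ and $|e_r|$ in place of $\sigma_l$ and $e_r$, and with all signs positive. Then $|W_l(x)|\le\overline W_l(x)$. Let $\Lambda_l$ be the integral of the word length against $\overline W_l(x)$. It does not depend on $x$, and it bounds $\|\overline W_l(x)\|$. If $\Lambda_{l+1}\le r_0$, then
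\[
\Lambda_l\le\|\sigma\|+(1+\|\sigma\|)\sum_rr|e_r|\Lambda_{l+1}^r\le\|\sigma\|+3\delta_n\Lambda_{l+1}.
\]
By induction, all the series converge and
\begin{equation}\label{eq:length}
\Lambda_l\le\|\sigma\|/(1-3\delta_n)=1+o(1)\le r_0 .
\end{equation}

Let $\Delta_l=\max_x\|\Psi W_l(x)-\Psi[x]\|$, so that $\Delta_{J+1}=1$. By \eqref{eq:rec},
\begin{align*}
W_l(x)-[x]={}&-\Big\{h([x])-\sum_\tau\sigma_l(\tau)h([x\cup\tau])\Big\}+\big\{e(W_{l+1}(x))-e([x])\big\}\\
&-\sum_\tau\sigma_l(\tau)\big\{e(W_{l+1}(x\cup\tau))-e([x\cup\tau])\big\}.
\end{align*}
In a Banach algebra, telescoping the powers gives $\|e(X)-e(X')\|\le\delta_n\|X-X'\|$ when $\|X\|,\|X'\|\le r_0$. Applying $\Psi$, we obtain $\Delta_l\le\Delta+3\delta_n\Delta_{l+1}$. Since $\delta_n\to0$ and $m\le e^{J+1}$,
\[
\Delta_1\le2\Delta+(3\delta_n)^J=o(1/m).
\]

Write $W_1(\emptyset)=W^+-W^-$ for the Jordan decomposition. Define two distributions on words:
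\[
\mu_0=(1-p)[\Omega]+p\,\frac{W^+}{\|W^+\|},\qquad
\mu_1=(1-p)[\Omega]+p\,\frac{[\emptyset]+W^-}{1+\|W^-\|}.
\]
We have $\|\Psi W^+-\Psi([\emptyset]+W^-)\|\le\Delta_1$. It follows that $\|W^+\|\ge1-\Delta_1$ and $\|\Psi\mu_0-\Psi\mu_1\|\le2\Delta_1$.

Let $\PP_i$ be the law of the first $m$ states and observations generated by independent words from $\mu_i$. At most $m$ words are used. Hence the laws of the data under $\PP_0$ and $\PP_1$ are within total variation distance $m\Delta_1=o(1)$.

Call a word tagged if it is charged by $\overline W_1(\emptyset)$. Its letters differ from both $\emptyset$ and $\Omega$. Thus every feature is null under $\PP_0$. By \eqref{eq:length}, the integral of the word length against $W^-$ is at most $\Lambda_1-\|W^+\|=o(1)$. Under $\PP_1$, tagged words therefore cover $o(m)$ features in expectation. The other words are independent and equal $\emptyset$ with probability $p+o(1)$, and $\Omega$ otherwise. The majority rule errs on either of these configurations with probability at most $e^{-n\gamma^2/2}$. By the law of large numbers, there are events $\mathcal E_n$ with $\PP_1(\mathcal E_n)\to1$ on which the majority rule has ${\rm FDP}=o(1)$ and $S/m=p+o(1)$.

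\textbf{Step 4. Realization by Markov chains.} For $i\in\{0,1\}$, draw a dictionary $\mathcal D$ of $M=\lceil e^{3J}\rceil$ independent words from $\mu_i$. Call it admissible if the letters in all positions of all its tagged entries are distinct. We claim that this has probability $1-o(1)$.

Unfolding the recursion describes the normalized measure $\overline W_1(\emptyset)$ as the law of the leaves of a random tree. A node at level $l$ inherits a set $x$ and has one of three forms. It draws a tag $\tau$ and becomes the leaf $x\cup\tau$; or it has $r$ children that inherit $x$; or it draws $\tau$ and has $r$ children that inherit $x\cup\tau$. Given the shape of the tree, the forms of the nodes and the tag sizes, the tags are independent and uniform. A leaf at level $l$ meets group $l$ in its own tag, which is independent of all other leaves. Hence two given leaves, in one tree or in two independent trees, coincide with conditional probability at most $\binom NJ^{-1}\le J^{-8J}$.

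On tagged words, $\mu_i$ is at most twice this normalized measure. By \eqref{eq:length} and Markov's inequality, some entry of $\mathcal D$ is longer than $M^2$ with probability $O(1/M)$. Among the other tagged entries, the expected number of coincidences is $O(M^6J^{-8J})=o(1)$. This proves the claim.

Let $\PP^{\mathcal D}$ be generated by independent uniform choices of entries of $\mathcal D$. For admissible $\mathcal D$, define a stochastic matrix $B$ as follows. A non-final letter of an entry moves to its successor, which is unique. Every other configuration moves to the first letter of a uniformly chosen entry. Then $\PP^{\mathcal D}$ is the HMM with $A=aI+(1-a)B$, started at the first letter of a uniformly chosen entry. It belongs to $\cM(a,\gamma)$.

The first $m$ chosen entries have distinct indices with probability at least $1-m^2/M=1-o(1)$. On that event, after averaging over $\mathcal D$, they are independent with law $\mu_i$. So the average of $\PP^{\mathcal D}$ is within $o(1)$ of $\PP_i$ in total variation.

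\textbf{Step 5. Conclusion.} Let $\mathcal R$ be the event that the procedure makes a discovery. For an admissible dictionary drawn from $\mu_0$, all hypotheses are null, so $\PP^{\mathcal D}(\mathcal R)={\rm FDR}\le q$. Step 4 gives $\PP_0(\mathcal R)\le q+o(1)$, and Step 3 gives $\PP_1(\mathcal R)\le q+o(1)$.

Now draw $\mathcal D$ from $\mu_1$. By Step 4 and Markov's inequality, with probability $1-o(1)$ it is admissible and satisfies $\PP^{\mathcal D}(\mathcal E_n)=1-o(1)$. The average of $\PP^{\mathcal D}(\mathcal R)$ is at most $q+o(1)$. Hence one of these dictionaries has $\PP^{\mathcal D}(\mathcal R)\le q+o(1)$. It defines the required model. \qed

\section{Proof of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:resolvent}}

On $\mathbb D$ we have $\operatorname{Re}s\ge-\rho v/2$ and $|s|\le7v/2$. Under (C1), write $A=aI+bB$ with $B$ stochastic and $b=(1-\rho)/2$, so that $bv\le1/2$. Then
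\[
M_s:=A+s(I-A)=(a+bs)I+b(1-s)B .
\]
On $\mathbb D$,
\[
|a+bs|^2-b^2|1-s|^2=\rho+2b\operatorname{Re}s\ge\rho/2,\qquad|a+bs|+b|1-s|\le1+2b|s|\le9/2 .
\]
Thus $|a+bs|-b|1-s|\ge\rho/9$. The Neumann series shows that $M_s$ is invertible, with $\|M_s^{-1}\|\le9/\rho$. Now $Q_s=I-s(I-A)M_s^{-1}$ and $\|I-A\|\le1-\rho$. By Bernoulli's inequality,
\[
\|Q_s\|\le1+32v(1/\rho-1)\le\rho^{-32v}.
\]

Under \eqref{eq:refresh}, $|\rho+s(1-\rho)|\ge\rho/2$ on $\mathbb D$, and
\[
Q_s=I-\frac{s(1-\rho)}{\rho+s(1-\rho)}(I-\mathbf1\pi^\top).
\]
Hence $\|Q_s\|\le1+14v(1/\rho-1)\le\rho^{-32v}$. \qed

\subsection{Proof of Lemma~\ref{lem:extrap}}

The Lagrange basis polynomial of the node $s_k$ takes the value $\prod_{l\ne k}(K+l)/(l-k)=c_k$ at $0$. Moreover, $\sum_k|c_k|\le\binom{2K}K2^K\le8^K/2$. Put $\omega(s)=\prod_k(s-s_k)$ and $r=(3+\rho v)/2$. By the residue theorem,
\[
g(0)-\sum_kc_kg(s_k)=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}\frac{\omega(0)}{\omega(s)}\,\frac{g(s)}s\,ds .
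\]
The nodes are symmetric about $3/2$. On $\partial\mathbb D$, a pair of nodes $3/2\pm t$ contributes at most $(9/4-t^2)/(r^2-t^2)\le9/(4r^2)$ to $|\omega(0)/\omega(s)|$. A central node contributes $3/(2r)$. So $|\omega(0)/\omega(s)|\le(1+\rho v/3)^{-K-1}$. Also $|s|\ge r-3/2$ on $\partial\mathbb D$, and $r/(r-3/2)\le(3/\rho)(1+\rho v/3)$. These bounds give the result. \qed

\subsection{Proof of Lemma~\ref{lem:forget}}

We use a relative entropy argument in the spirit of \citet{clark}. Write $\mathcal I$ for mutual information. By (C3), $A$ is a mixture of a stochastic matrix and, with weight $\alpha$, a matrix with equal rows. By convexity and data processing, $A$ contracts Kullback--Leibler divergence by the factor $1-\alpha$.

Let $Z$ be any subcollection of $y_{1:i}$. For $k>i$,
\begin{align*}
\mathcal I(\theta_i;\theta_{k+1}\mid Z,y_{i+1:k})&\le(1-\alpha)\,\mathcal I(\theta_i;\theta_k\mid Z,y_{i+1:k})\\
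&\le(1-\alpha)\,\mathcal I(\theta_i;\theta_k\mid Z,y_{i+1:k-1}).
\end{align*}
The second step follows from the chain rule, because $y_k$ depends on the other variables only through $\theta_k$. Also $\mathcal I(\theta_i;\theta_{i+1}\mid Z)\le(1-\alpha)n\log2$. Hence
\[
\mathcal I(\theta_i;\theta_{i+w+1}\mid Z,y_{i+1:i+w})\le n(1-\alpha)^w .
\]
The Markov property and the chain rule give
\begin{align*}
\mathcal I(\theta_j;y_{j+w+1:m}\mid y_{1:j+w})&\le\mathcal I(\theta_j;\theta_{j+w+1}\mid y_{1:j+w}),\\
\mathcal I(\theta_j;y_{1:j-w-1}\mid y_{j-w:j+w})&\le\mathcal I(\theta_j,y_{j:j+w};y_{1:j-w-1}\mid y_{j-w:j-1})\\
&\le\mathcal I(\theta_{j-w-1};\theta_j\mid y_{j-w:j-1}),
\end{align*}
where a left side is $0$ if the outer block of observations is empty. Adding the two bounds, we find that, given the window, the observations outside it carry at most $2n(1-\alpha)^w$ nats about $\theta_j$. Pinsker's and Jensen's inequalities complete the proof. \qed

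\subsection{Proof of Lemma~\ref{lem:tag}}

For $i=0,\dots,J$, put $k_i=J+J^2i^2$ and $\lambda_i=\prod_{r\ne i}k_r/(k_r-k_i)$. Then $\sum_i\lambda_if(k_i)=f(0)$ for every polynomial $f$ of degree at most $J$. Let $\sigma_l$ give weight $\lambda_i$ to the uniform distribution on the $k_i$-subsets of group $l$.

We have $\lambda_0=\prod_{r=1}^J\{1+1/(Jr^2)\}\le e^{2/J}$. For $i\ge1$,
\[
|\lambda_i|\le\frac{e^{2/J}}{Ji^2}\prod_{1\le r\le J,\ r\ne i}\frac{r^2}{|r^2-i^2|}
=\frac{e^{2/J}}{Ji^2}\cdot\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le\frac{2e^{2/J}}{Ji^2}.
\]
Hence $\|\sigma\|=1+O(1/J)\le2$.

For a study $i$ in group $l$, let $1+\xi_i$ be the likelihood ratio of null to non-null for its $t$ $p$-values. Under $P_x^t$, the variables $\xi_i$ are independent and centered, with variance $(1-4\gamma^2)^{-t}-1\le J/4$. The density of $\sum_\tau\sigma_l(\tau)P_{x\cup\tau}^t$ with respect to $P_x^t$ is
\[
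\sum_U\sigma_l\{\tau:\tau\supseteq U\}\prod_{i\in U}\xi_i ,
\]
where $U$ ranges over the subsets of group $l$. If $|U|=r$, a uniform $k$-subset contains $U$ with probability $\binom kr/\binom Nr\le(k/N)^r$. This probability is a polynomial in $k$ of degree $r$, and it vanishes at $k=0$ when $r\ge1$. The coefficient of $U$ is therefore $1$ for $r=0$, is $0$ for $1\le r\le J$, and is at most $2(2J^4/N)^r$ in absolute value otherwise. By orthogonality, the squared $L_2$ distance of the density from $1$ is at most
\[
4\sum_{r>J}\frac{N^r}{r!}\Big(\frac{4J^8}{N^2}\Big)^r\Big(\frac J4\Big)^r=4\sum_{r>J}\frac1{r!}\le\frac4{J!}.
\]
The Cauchy--Schwarz inequality gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:hold}}

Fix $\lambda\in(0,1)$ with $\lambda\le a/(1-a)$, and put $k=\lceil\log\log n\rceil$. Define
\[
\psi(z)=\lambda\,\frac{z+\lambda}{1+\lambda z},\qquad e(z)=z\,\psi(z)^k .
\]
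On the unit circle, $|\psi|=\lambda$. So there is a constant $r_0>1$ such that $\psi$ is analytic and $|\psi|\le(1+\lambda)/2$ on $\{|z|\le r_0^2\}$. Cauchy's estimates give $\delta_n=O[\{(1+\lambda)/2\}^k]\to0$.

Since $\psi(\infty)=1$, both $\psi(z)$ and $z\{1-\psi(z)\}$ are M\"obius maps with pole $-1/\lambda$. Thus
\[
h(z)=z-e(z)=z\{1-\psi(z)\}\sum_{i=0}^{k-1}\psi(z)^i
\]
has a single pole on the Riemann sphere, at $-1/\lambda$, of order at most $k$. The map $G$ is also M\"obius. It takes the value $-1/\lambda$ at $z=1/\beta$, where
\[
\beta=a-\lambda(1-a)\in[0,1).
\]
So $1/\beta$ is the only pole of $h\circ G$. Fix $\beta'\in(\beta,1)$. On the circle $|z|=1/\beta'$, the factorization above bounds $|h\circ G|$ by $C_0^k$ for a constant $C_0$. Cauchy's estimates give
\[
|d_t|\le C_0^k(\beta')^t=n^{o(1)}(\beta')^t .
\]
In particular, $\sum_t|d_t|\le n^{o(1)}$.

In case (i), we may take $\lambda=a/(1-a)<1$. Then $\beta=0$, so $h\circ G$ is a polynomial of degree at most $k\le t_*$, and the tail sum vanishes.

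In cases (ii) and (iii), $\beta\downarrow2a-1$ as $\lambda\uparrow1$. We may therefore take $\beta'$ arbitrarily close to $2a-1$, and
\[
\sum_{t>t_*}|d_t|\le n^{-\log(1/\beta')/(47\gamma^2)+o(1)}.
\]
In case (ii), choose $\beta'$ so small that $\log(1/\beta')>47\gamma^2C$. In case (iii), choose it so that $\log(1/\beta')/47>\log(1/\rho)/50$. In both cases the tail sum is $o(1/m)$. \qed

\end{document}
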